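# A Short Proof and a Correction of the Matching Characterization of Stealthy Data Injection Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the graph-theoretic characterization of stealthy data injection attacks (SDIAs) due to Sanjab, Saad, and Başar is revisited. It asserts that a set of measurements is the support of an SDIA if and only if it is a union of observability sets over a certain bipartite graph built from a spanning tree. First, a four-bus example shows that the "if" direction is false when the tree is arbitrary. The equivalence is then proved for every tree that uses as few attacked measurements as possible. Such a tree always exists, so the "only if" direction is obtained in full. The proof consists of one search through the cuts of the tree and one exchange lemma. As in the original work, the model is linearized and topological observability is assumed to imply algebraic observability, which holds for generic line parameters.

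## I. Introduction

An adversary who alters power system measurements consistently with the network equations can shift the state estimate without changing the residuals [1]. A basic question about such *stealthy data injection attacks* (SDIAs) is which sets of measurements they can alter.

Sanjab, Saad, and Başar [2] proposed an answer that uses only the network topology and the meter locations. They attach a *critical set* of measurements to each line of a spanning tree, and record membership in these sets by a *critical sets - system measurements bipartite graph* (CS-SMBG). Their main result, [2, Theorem 4], identifies the supports of SDIAs with the *unions of observability sets* over a certain CS-SMBG, a notion defined through maximum matchings. Our definitions and numbering follow the revised version of [2], in which critical sets are defined by maximality.

### A. Related Works

The spanning tree criterion for observability is due to Krumpholz, Clements, and Davis [3], and it was treated by matroid methods in [4]. Kosut *et al.* [5] showed that a set of measurements *contains* the support of an SDIA exactly when its removal destroys observability. The minimal such sets are the critical tuples studied in [6]. They are the cocircuits of the row matroid of the Jacobian, and it is classical that the supports of a real subspace are the unions of its minimal supports; see [7] for background. These facts do not settle the theorem of [2], because matchings in a CS-SMBG need not agree with ranks.

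The only argument for that theorem that we know of is the one in [2]. It passes between matchings and observability in both directions, and then splits the network recursively. Section III-C shows that both passages can fail.

Our tools are adapted from matroid theory. The link between basis exchanges and matchings goes back to Brualdi [8]. Our search is the usual exchange-graph search of matroid intersection [9, Ch. 41], and Lemma 2 is a triangular case of the unique-matching exchange principle [10], [9, Ch. 39]. The choice of critical sets is similar in spirit to the cocircuit presentations of Bondy and Welsh [11]. None of these results is invoked in the proofs.

### B. Contributions

We give a short, self-contained proof of the characterization that also constructs the required CS-SMBG. The idea is to start from a tree with the fewest attacked measurements. Stealthiness and the matching condition then both say that a simple search reaches every attacked measurement. The proof needs no recursion on subsystems, no analysis of backup boundary injections, and no computation of the rank lost when a critical set is removed.

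The "only if" direction of [2, Theorem 4] is proved as stated. The "if" direction is proved only for trees chosen as above, since for arbitrary trees it is false.

Section II fixes the model. Section III gives the definitions and the counterexamples. Section IV proves the theorem, and Section V concludes.

## II. State Estimation and Observability

### A. Measurement Model

Let $\mathcal G$ be a network with $N$ buses. Its measurement set $\mathcal M$ consists of line flows and bus injections, with at most one injection measurement per bus. The state $\boldsymbol c\in\mathbb R^{N-1}$ lists the phase angles relative to a reference bus. The flow on a line is its susceptance times the angle difference across it, and the injection at a bus is the sum of the flows leaving it. Each measurement $x$ is thus a linear form $h_x(\boldsymbol c)$. These forms are the rows of the Jacobian $\boldsymbol H$.

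An SDIA is a nonzero vector $\boldsymbol a=\boldsymbol H\boldsymbol c$ [1]. Its *support* is the set of attacked measurements, $\{x: h_x(\boldsymbol c)\neq0\}$. As in the proof in [2], the question is whether a given set is exactly the support of some SDIA.

### B. Topological Observability

A flow measurement *touches* its own line, and an injection measurement touches every line at its bus. A *tree assignment* is a bijection $f$ from a set $\mathcal A\subseteq\mathcal M$ onto the lines of a spanning tree, such that each $m\in\mathcal A$ touches $f(m)$. The members of $\mathcal A$ are called *assigned*. We keep the standing hypothesis of [2], which is taken there from [3].

**Assumption 1.** A tree assignment exists, and the assigned rows of every tree assignment are linearly independent.

For completeness, we verify that the second part holds generically.

**Proposition 1** (cf. [3]). *For all susceptances outside a set of measure zero, the assigned rows of every tree assignment are independent.*

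*Proof:* There are finitely many assignments, so it suffices to show that the determinant of each is a nonzero polynomial in the susceptances. Give the tree lines susceptance $1$ and all other lines susceptance $0$. Use the angle differences across the tree lines as coordinates. Entry $(m,l)$ is then $\pm1$ if $m$ touches $l$, and $0$ otherwise.

The bipartite graph of nonzero entries is a forest: the injections give part of the bus-line incidence graph of the tree, and the flows are leaves. Hence $f$ is its only perfect matching, and the determinant is $\pm1$. ∎

## III. Observability Attacks

### A. Critical Sets

Fix a tree assignment $f$. For $m\in\mathcal A$, deleting $f(m)$ from the tree divides the buses into two *sides*. Let $\mathcal L^m$ be the *cut* formed by all lines of $\mathcal G$ between the sides. Let $\partial^m$ be the set of measurements that touch a line of $\mathcal L^m$. Note that $f(m)$ is the only tree line in $\mathcal L^m$.

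**Definition 1** ([2, Definitions 3 and 5]). A *critical set* of $m$ is a maximal set $\mathcal C^m$, with $m\in\mathcal C^m\subseteq\partial^m$, such that each side has a spanning tree assigned from $\mathcal M\setminus\mathcal C^m$. A *CS-SMBG of $f$* is obtained by choosing one critical set for each $m\in\mathcal A$. Its left nodes are these $N-1$ sets, its right nodes are the measurements, and its edges record membership.

**Remark 1.** In [2], an injection may not be assigned to a line that has a flow meter. Allowing this, as we do, yields the same graphs, because the injection can be replaced by that meter:

- Within a side, the meter lies outside $\partial^m$ and is therefore available.
- On the line $f(m)$, the meter is of no use to either side, so it lies in $\mathcal C^m$ by maximality. Thus $\mathcal C^m$ is also a critical set of the meter.

The convention matters only when we count the attacked measurements used by a tree.

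### B. Observability Sets

Fix a CS-SMBG. For $\mathcal X\subseteq\mathcal M$, let $\nu(\mathcal X)$ be the largest size of a matching whose right nodes lie in $\mathcal X$. We write $\mathcal X+s$ for $\mathcal X\cup\{s\}$.

**Definition 2** ([2, Definition 6 and the text following it]). When $\mathcal X$ is the set of remaining measurements, an *observability set* is a minimal subset of $\mathcal X$ whose removal lowers $\nu$ (necessarily by one). A set $\mathcal S$, with complement $\mathcal U=\mathcal M\setminus\mathcal S$, is a *union of observability sets* if it can be removed from $\mathcal M$ as a succession of observability sets, and
$$\nu(\mathcal U+s)>\nu(\mathcal U)\quad\text{for all }s\in\mathcal S. \tag{1}$$

**Lemma 1.** *A set $\mathcal S$ is a union of observability sets if and only if (1) holds.*

*Proof:* Suppose that (1) holds. If $\mathcal U\subsetneq\mathcal X$, then $\nu(\mathcal X)>\nu(\mathcal U)$, so $\mathcal X\setminus\mathcal U$ contains an observability set. Starting from $\mathcal M$, remove such sets until only $\mathcal U$ remains. The converse is part of the definition. ∎

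### C. Examples and Case Analysis

We next show that the CS-SMBG cannot be arbitrary. Here $F_{ij}$ denotes the flow on line $ij$, and $I_i$ the injection at bus $i$. Both examples obey the assignment rules of [2] and hold for all positive susceptances.

**Example 1.** Take four buses and the lines $12,23,34,13,14$, with one flow meter on each. For the tree $12,23,34$, the critical sets are uniquely determined:
$$\{F_{12},F_{13},F_{14}\},\qquad\{F_{23},F_{13},F_{14}\},\qquad\{F_{34},F_{14}\}.$$
Removing $\mathcal S=\{F_{12},F_{23},F_{14}\}$ leaves only $F_{13}$ and $F_{34}$, so $\nu$ drops to $2$. If any member of $\mathcal S$ is restored, it and $F_{13}$ match the first two sets, and $F_{34}$ matches the third. Hence $\mathcal S$ is an observability set.

However, an SDIA that leaves $F_{13}$ and $F_{34}$ unchanged has $c_1=c_3=c_4$, so it also leaves $F_{14}$ unchanged. Thus $\mathcal S$ is not the support of an SDIA, and the unrestricted "if" direction of [2, Theorem 4] is false. The faulty step is the inference that restoring the matching restores a spanning tree: $F_{13},F_{34},F_{14}$ match all three sets but form a cycle.

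**Example 2.** Take a triangle with measurements $I_1,I_2,I_3$. Assign $I_1$ to line $12$ and $I_3$ to line $23$. For either cut, $I_2$ alone spans the two-bus side, so Definition 1 permits $\mathcal C^{I_1}=\mathcal C^{I_3}=\{I_1,I_3\}$. Then $\{I_1\}$ is an observability set, although $I_2$ and $I_3$ keep the system observable. Hence observability does not force all critical sets to be matched in every CS-SMBG, contrary to [2, Theorem 3].

## IV. Stealthy Data Injection Attacks

### A. Searching the Cuts of the Tree

Fix a nonempty set $\mathcal S\subseteq\mathcal M$, and let $\mathcal U=\mathcal M\setminus\mathcal S$. Call a tree assignment *$\mathcal S$-minimal* if $|\mathcal A\cap\mathcal S|$ is as small as possible. Fix such an assignment $f$.

Form a list that starts with the members of $\mathcal A\cap\mathcal S$, which we call *roots*. As long as some unlisted member of $\mathcal A$ lies in $\partial^m$ for a listed $m$, append it to the list. When this stops, set
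$$\mathcal D=\bigcup_{m\text{ listed}}\partial^m .$$
The listed measurements are exactly those of $\mathcal A\cap\mathcal D$. Order $\mathcal A$, and with it the cuts, according to the list, placing the unlisted members last.

For $x\in\mathcal D$ other than a root, define its *parent* $p(x)$ to be the first $m$ with $x\in\partial^m$. The parent is listed, and it precedes $x$ whenever $x$ is assigned. Therefore, following parents never repeats a measurement and always leads to a root.

A *chain* is a sequence $x_0,\dots,x_t$, with $t\ge0$, in which $x_0\in\mathcal D\setminus\mathcal A$ and $x_i=p(x_{i-1})$ for $i\ge1$. To *shift* the chain is to do the following for all $1\le i\le t$ at once: discard the line $f(x_i)$, and assign $x_{i-1}$ to a line of $\mathcal L^{x_i}$ that it touches. This leaves $x_t$ unassigned. If $t\geq1$, the net effect on $\mathcal A$ is to replace $x_t$ by $x_0$.

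The following lemma is the only fact about trees that the theorem requires.

**Lemma 2.** *Shifting pairwise disjoint chains produces a tree assignment. If $m\in\mathcal A$ precedes every assigned member of these chains, then $m$ keeps the line $f(m)$, and this is the only line of the new tree in $\mathcal L^m$.*

*Proof:* For $b\in\mathcal A$, let $l_b$ be the line that replaces $f(b)$, with $l_b=f(b)$ if $b$ is on no chain. By disjointness, these lines receive distinct measurements. Moreover, $\mathcal L^b$ is the first cut that contains $l_b$. For a new line, this follows from the definition of a parent. An unchanged line lies in no other cut at all.

The $N-1$ lines $l_b$ are therefore distinct. Suppose that some of them form a cycle, and take the line $l_b$ of the cycle with the earliest $b$. It is the only line of the cycle in $\mathcal L^b$, which is impossible because a cycle crosses a cut an even number of times. So the lines form a spanning tree.

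Finally, let $m$ be as in the statement, so that $m$ is on no chain. For $b\ne m$, either $l_b$ is unchanged or $b$ comes after $m$. In both cases $l_b\notin\mathcal L^m$. ∎

### B. Graph-Theoretic Characterization of SDIAs

**Theorem 1.** *Under Assumption 1, let $\mathcal S\subseteq\mathcal M$ be nonempty and let $f$ be any $\mathcal S$-minimal tree assignment. The following are equivalent:*

*(a) $\mathcal S$ is the support of an SDIA;*

*(b) $\mathcal S$ is a union of observability sets over some CS-SMBG of $f$;*

*(c) $\mathcal S\subseteq\mathcal D$.*

*Proof:* Let $\mathcal K=\mathcal A\setminus\mathcal S$ and $\mathcal R=\mathcal A\setminus\mathcal D\subseteq\mathcal K$. We begin with two observations.

First,
$$\mathcal U\cap\mathcal D=\mathcal K\setminus\mathcal R. \tag{2}$$
Otherwise some $u\in\mathcal U\cap\mathcal D$ would be unassigned. Shifting the chain from $u$ to its root would then give a tree assignment with fewer members of $\mathcal S$.

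Second,
$$h_x\in\operatorname{span}\{h_m:m\in\mathcal R\}\quad\text{for all }x\notin\mathcal D. \tag{3}$$
To see this, use the angle differences $y_m$ across the tree lines $f(m)$ as coordinates. The angle difference across a line $l$ is a signed sum of the $y_m$ with $l\in\mathcal L^m$. So $h_x$ involves only the $y_m$ with $x\in\partial^m$, and when $x\notin\mathcal D$ all such $m$ lie in $\mathcal R$. In particular, the rows of $\mathcal R$ are $|\mathcal R|$ independent forms in the $|\mathcal R|$ variables $y_m$, $m\in\mathcal R$. They span every form in those variables, which gives (3).

*If (c) fails, then (a) and (b) fail.* Take $s\in\mathcal S\setminus\mathcal D$. By (3), an SDIA that vanishes on $\mathcal U\supseteq\mathcal R$ also vanishes at $s$, so (a) fails.

In any CS-SMBG of $f$, a measurement outside $\mathcal D$ can be matched only to a set $\mathcal C^m$ with $m\in\mathcal R$, because $\mathcal C^m\subseteq\partial^m$. By (2),
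$$\nu(\mathcal U+s)\le|\mathcal R|+|\mathcal U\cap\mathcal D|=|\mathcal K|\le\nu(\mathcal U),$$
where the last step matches each $m\in\mathcal K$ to $\mathcal C^m$. This violates (1), so (b) fails.

*(c) implies (a).* By (2) and (3), every row of $\mathcal U$ vanishes on the subspace
$$V=\{\boldsymbol c: h_m(\boldsymbol c)=0\text{ for all }m\in\mathcal K\}.$$
For each $s\in\mathcal S$, the set $\mathcal K+s$ is part of a tree assignment: use $f$ if $s\in\mathcal A$, and otherwise shift the chain from $s$ to its root. The rows of $\mathcal K+s$ are therefore independent, so $h_s$ is not identically zero on $V$. A real vector space is not a finite union of proper subspaces. Hence some $\boldsymbol c\in V$ has $h_s(\boldsymbol c)\neq0$ for all $s\in\mathcal S$, and $\boldsymbol H\boldsymbol c$ has support $\mathcal S$.

*(c) implies (b).* For $m\in\mathcal A$, let
$$\mathcal P^m=\{x: x\text{ is the last member of some chain, and }p(x)=m\}\subseteq\partial^m .$$
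Choose one chain ending at each $x\in\mathcal P^m$. These chains are disjoint, since the sequence of parents from any measurement enters $m$ at most once. Their assigned members all come after $m$. Shift them and delete $f(m)$. By Lemma 2, this leaves a spanning tree on each side, and neither tree uses a measurement of $\mathcal P^m+m$. We can therefore enlarge $\mathcal P^m+m$ to a critical set $\mathcal C^m$. These sets form the required CS-SMBG.

As in the count above, $\nu(\mathcal U)\le|\mathcal R|+|\mathcal U\cap\mathcal D|=|\mathcal K|$. By Lemma 1, it remains to match all of $\mathcal K+s$ for each $s\in\mathcal S$. If $s\in\mathcal A$, match every member to its own critical set. Otherwise, let $s=x_0,\dots,x_t$ be the chain from $s$ to its root. For $1\le i\le t$, match $x_{i-1}\in\mathcal P^{x_i}$ to $\mathcal C^{x_i}$, and match the remaining members of $\mathcal K$ to their own critical sets. ∎

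Since an $\mathcal S$-minimal assignment always exists, (a)⇒(b) and Remark 1 give the entire "only if" direction of [2, Theorem 4]. The implication (b)⇒(a) is the corrected "if" direction.

**Example 3.** Take the path with lines $12,23,34$ and measurements $F_{12},I_2,I_3,F_{34}$. Let $\mathcal S=\{F_{12},F_{34}\}$. Assigning $F_{12},I_2,I_3$ to the three lines in order is $\mathcal S$-minimal. The search gives $\mathcal D=\mathcal M$, the chain $F_{34},I_3,I_2,F_{12}$, and the critical sets
$$\{F_{12},I_2\},\qquad\{I_2,I_3\},\qquad\{I_3,F_{34}\}.$$
The set $\mathcal S$ contains none of these, yet it is an observability set. The corresponding SDIA adds the same fictitious flow to all three lines.

### C. Analysis and Discussion

Neither qualification in Theorem 1 can be dropped. Example 1 shows that (b)⇒(a) fails without $\mathcal S$-minimality. The tree there uses two attacked measurements, whereas the tree $12,13,34$ uses one.

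Also, "some CS-SMBG" cannot be replaced by "every CS-SMBG". In Example 2, the set $\{I_1,I_2\}$ is the support of an SDIA, and the given assignment is minimal for it. But $I_2$ is isolated in the graph chosen there, so (1) fails.

One may instead define observability sets with the rank of the remaining rows in place of $\nu$. The statement then becomes the classical one mentioned in Section I-A, and no tree is needed. Lemma 1 holds with the same proof. Condition (1) then says that no row of $\mathcal S$ vanishes identically on the common kernel of the rows of $\mathcal U$, which is equivalent to (a) by the subspace argument above.

## V. Conclusion and Future Outlook

In the linearized model and under Assumption 1, we have shown that a nonempty set of measurements is the support of an SDIA exactly when it is a union of observability sets over some CS-SMBG of a tree that uses the fewest of those measurements. Both conditions reduce to the reachability test $\mathcal S\subseteq\mathcal D$, and the equivalence fails for arbitrary trees.

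The graph constructed here depends on the attacked set. A natural next question is which networks and meter placements admit a single CS-SMBG that describes all SDIAs at once.
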